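\documentclass[10pt]{article}
\usepackage[margin=0.7in,footskip=0.25in]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{amsmath,amsthm,amssymb,cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{setting}{Setting}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Bern}{\mathrm{Bern}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\lest}{\le_{\mathrm{st}}}
\allowdisplaybreaks

\title{How Many $f$-Divergences Does a Subadditive Converse Need?}
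\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abin, Zinati, Gohari, Yassaee and Mojahedian derive finite-blocklength converses from subadditive divergences of the form $G(D_f)$. We determine how accurate this method becomes when the divergence may be a function of $k$ different $f$-divergences and may be tailored to the problem and to the blocklength $n$. Consider binary hypothesis testing on a finite alphabet, with a fixed type-I error probability and a non-constant log-likelihood ratio. For large $n$ and $1\le k\le n^{1/9}$, the best such converse misses the logarithm of the optimal type-II error probability by
\[
\Theta\bigl(\sqrt n\,(\log 2k)^{3/2}/k\bigr).
\]
Thus no fixed number of $f$-divergences yields the correct second-order term, but a fixed number comes arbitrarily close to it. The upper bound is an explicit construction from Hellinger integrals of complex order. The lower bound needs no convexity or smoothness. We also show that $\sqrt n$ divergences, up to logarithmic factors, are necessary and sufficient for a bounded gap. For $k\le n^{1/9}$, the lower bound extends to all discrete memoryless channels of positive dispersion, and it is tight for permutation-invariant channels.
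\end{abstract}

\section{Introduction}
Many converse proofs use only two properties of a divergence $\mD$: data processing, and subadditivity over product distributions. If a test on $n$ samples accepts with probability $1-\epsilon$ under $p^n$ and with probability $e^{-L}$ under $q^n$, these properties give
\begin{align}
\mD\bigl(\Bern(1-\epsilon)\,\|\,\Bern(e^{-L})\bigr)\le n\,\mD(p\|q).\label{eq:method}
\end{align}
The Kullback--Leibler (KL) divergence turns \eqref{eq:method} into a weak converse, and the R\'enyi divergence turns it into a strong converse of Arimoto's type \cite{arimoto,PV}. Abin, Zinati, Gohari, Yassaee and Mojahedian \cite{AZGYM} enlarged the supply of such bounds. They found many subadditive \emph{$(G,f)$-divergences} $G(D_f(p\|q))$, with $f$ convex and $G$ non-decreasing, and used them in \eqref{eq:method} and in its channel coding analogue.

The benchmark for these bounds is Strassen's expansion \cite{strassen,PPV}. Let $p\ll q$ be distributions on a finite alphabet, and let $D$ and $V>0$ be the mean and variance of $\log(p/q)$ under $p$. For fixed $\epsilon\in(0,1)$, the largest achievable $L$ is
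\begin{align}
L^*(n)=nD+\sqrt{nV}\,\Phi^{-1}(\epsilon)+\tfrac12\log n+O(1).\label{eq:strassen}
\end{align}
R\'enyi divergences of order above one give $nD+O(\sqrt n)$ with the wrong coefficient of $\sqrt n$; for $\epsilon<1/2$, even its sign is wrong. We ask whether a better subadditive divergence repairs this, and how complicated it has to be.

\subsection*{The rank of a divergence}
We say that $\mD$ has \emph{rank at most $k$} if
\[
\mD(p\|q)=G\bigl(D_{f_1}(p\|q),\dots,D_{f_k}(p\|q)\bigr).
\]
The divergences of \cite{AZGYM} have rank at most one. Let $L_k(n)$ be the best upper bound on $L$ that \eqref{eq:method} gives with a subadditive divergence of rank at most $k$. The divergence may depend on $p$, $q$, $\epsilon$ and $n$. Our main result (Theorem~\ref{thm:main}) is that, for fixed $p,q,\epsilon$ as above and large $n$,
\begin{align}
L_k(n)-L^*(n)=\Theta\!\left(\sqrt n\;\frac{(\log 2k)^{3/2}}{k}\right)\qquad\text{uniformly in }1\le k\le n^{1/9}.\label{eq:main}
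\end{align}
In particular, every subadditive $(G,f)$-divergence loses a term of order $\sqrt n$ in \eqref{eq:method}. On the other hand, a large constant rank brings the second-order coefficient as close to $\sqrt V\Phi^{-1}(\epsilon)$ as desired.

\subsection*{A subadditive family of rank $k$}
We use $k$ convex generators whose second derivatives are a power of $t$ multiplied by shifts of one trigonometric polynomial in $\log t$. The corresponding $f$-divergences determine a smoothed and periodized tail function of the log-likelihood ratio. Pointwise comparison of these tail functions is preserved by products, which gives subadditivity. Both logarithmic factors in \eqref{eq:main} are visible here. The period must cover about $\sqrt{\log k}$ standard deviations, and a further factor $\log k$ is spent on making the tails of the smoothing kernel polynomially small.

\subsection*{The lower bound}
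Both factors are unavoidable. A divergence of rank $k$ cannot distinguish two pairs of distributions that share its $k$ statistics. We alternate between exchanging such pairs and appending a few fresh samples, which translates the log-likelihood ratio almost deterministically. The best sequence of exchanges solves a linear program. If its value were too small, the dual solution would give a low-rank approximation to a one-sided Toeplitz matrix. A subharmonicity argument excludes this.

\subsection*{Applications}
Besides \eqref{eq:main}, we show that rank $\sqrt n(\log n)^{3/2}$ suffices to recover all three terms of \eqref{eq:strassen}, and that rank $\Omega(\sqrt n/\log n)$ is necessary. For $k\le n^{1/9}$, the lower bound in \eqref{eq:main} carries over to every discrete memoryless channel of positive dispersion, and it covers the Fano-type converse of \cite[Section~4.1]{AZGYM}. The upper bound carries over when the law of the information density does not depend on the input, as for the permutation-invariant channels considered there. Our results concern converses of the form \eqref{eq:method}. The sphere-packing argument of \cite[Section~4.3]{AZGYM} uses further ingredients and is not addressed.

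\subsection*{Related work}
Converses from abstract data-processing divergences were formulated by Polyanskiy and Verd\'u \cite{PV}. Exact tensorization leaves little freedom. Mu, Pomatto, Strack and Tamuz \cite{MPST} showed that additive data-processing divergences, finite on pairs with bounded log-likelihood ratio, are mixtures of R\'enyi divergences on those pairs. Cruz, Calmon and Yu \cite{CCY} classified the $f$-divergences that tensorize. For subadditivity, the closest works are \cite{AZGYM} and its sequel by Abin and Gohari \cite{AG}. They give sufficient conditions at rank one, and their examples already include generators that oscillate in $\log t$. Recent finite-sample converses based on R\'enyi divergences appear in \cite{BVE}.

A different limitation of data processing was found by Liu, van Handel and Verd\'u \cite[Appendix~A]{LHV}: enlarging a test and then applying data processing for the KL divergence cannot give a second-order term of order below $\sqrt{n\log n}$. Their result fixes the divergence, whereas ours optimizes over it. In differential privacy, R\'enyi accounting is known to be lossy, and Zhu, Dong and Wang \cite{ZDW} remove the loss by keeping the entire characteristic function of the log-likelihood ratio. Our construction shares their use of complex orders, but keeps finitely many of them and arranges them into a single subadditive divergence. We are not aware of earlier bounds on the accuracy of \eqref{eq:method} in terms of rank.

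Several tools are borrowed. Smoothing by a band-limited kernel goes back to Esseen \cite{esseen}, and our kernel is of Jackson's type. Measuring an object by the number of copies of a reference needed to dominate it is standard in resource theories; see, e.g., \cite{GT}. Passing from a small linear description to a low-rank matrix by duality is in the spirit of Yannakakis \cite{yannakakis}.

\subsection*{Organization}
Section~\ref{sec:def} contains the definitions. Section~\ref{sec:sub} gives the construction and the lower bounds, and Section~\ref{sec:app} applies them to hypothesis testing and channel coding. Some proofs are deferred to the appendices.

\subsection*{Notation}
All alphabets are finite and $\log$ is the natural logarithm. We write $x_+=\max\{x,0\}$ and $\log^+x=(\log x)_+$. The standard normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$. The number $\epsilon\in(0,1)$ is fixed throughout, and
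\[
z_\epsilon\triangleq\Phi^{-1}(\epsilon),\qquad \rho_k\triangleq\frac{(\log 2k)^{3/2}}{k}.
\]
Measures are non-negative and finitely supported. For measures on $\mathbb R$, possibly of different masses, $\nu'\lest\nu$ means $\nu'[x,\infty)\le\nu[x,\infty)$ for all $x$. Equivalently, $\langle\nu',u\rangle\le\langle\nu,u\rangle$ for every non-negative non-decreasing $u$, where $\langle\nu,u\rangle=\sum_x\nu(x)u(x)$.

\section{Divergences of rank $k$}\label{sec:def}
An \emph{experiment} is a pair $\sE=(p,q)$ of distributions with $p\ll q$. The product of $\sE=(p,q)$ and $\sF=(p',q')$ is $\sE\sF=(p\times p',q\times q')$. The power $\sE^0$ is the trivial experiment on a one-letter alphabet. We write $\sF\preceq\sE$ if some channel maps $p$ to $p'$ and $q$ to $q'$. For a function $f$, put $D_f(\sE)=\sum_yq(y)f(p(y)/q(y))$, where the sum is over the support of $q$.

\begin{definition}
A \emph{subadditive divergence} assigns to each experiment $\sE=(p,q)$ a number $\mD(\sE)=\mD(p\|q)\in[0,\infty]$ such that $\mD(p\|p)=0$, $\mD(\sF)\le\mD(\sE)$ whenever $\sF\preceq\sE$, and $\mD(\sE\sF)\le\mD(\sE)+\mD(\sF)$ for all $\sE,\sF$.
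\end{definition}

\begin{definition}
The divergence $\mD$ has \emph{rank at most $k$} if there are functions $f_1,\dots,f_k:(0,\infty)\to\mathbb R$ with $f_j(1)=0$, and a function $G$, such that
\begin{align}
\mD(\sE)=G\bigl(D_{f_1}(\sE),\dots,D_{f_k}(\sE)\bigr)\label{eq:rank}
\end{align}
for all experiments with strictly positive distributions. It is \emph{admissible of rank at most $k$} if \eqref{eq:rank} holds for all experiments, with convex $f_j:[0,\infty)\to\mathbb R$ and a continuous, coordinatewise non-decreasing $G:[0,\infty)^k\to[0,\infty)$ satisfying $G(0)=0$.
\end{definition}

Our construction is admissible. Our lower bounds hold for the wider class, in which the statistics may include, for instance, arbitrary moments of the log-likelihood ratio.

For $L\ge\log\frac1{1-\epsilon}$, let
\[
\sB_L\triangleq\bigl(\Bern(1-\epsilon),\Bern(e^{-L})\bigr).
\]
This restriction on $L$ is understood wherever $\sB_L$ appears. Inequality \eqref{eq:method} reads $\mD(\sB_L)\le n\mD(\sE)$.

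\begin{example}
Fix $\sE$ and let $\mD(\sF)=\inf\{m\in\{0,1,\dots\}:\sF\preceq\sE^m\}$. This is a subadditive divergence, and $\mD(\sB_L)\le n\mD(\sE)$ implies $\sB_L\preceq\sE^n$. So without a restriction such as rank, \eqref{eq:method} is exact, but only because it restates the testing problem.
\end{example}

\subsection{Comparison of experiments}
For $\sE=(p,q)$, let $S_\sE=\log(p(Y)/q(Y))$ with $Y\sim p$. Define the hockey-stick function
\[
h_\sE(\gamma)\triangleq\sum_y\bigl(p(y)-e^\gamma q(y)\bigr)_+=\max_{\mathcal A}\bigl\{p(\mathcal A)-e^\gamma q(\mathcal A)\bigr\}=\E\bigl(1-e^{\gamma-S_\sE}\bigr)_+,\qquad\gamma\in\mathbb R.
\]
It is non-increasing, and the three expressions give
\begin{gather}
(1-e^\gamma)_+\le h_\sE(\gamma)\le\Pr[S_\sE>\gamma],\qquad h_{\sE\sF}(\gamma)=\E\,h_\sE(\gamma-S_\sF),\label{eq:h}\\
h_{(\Bern(a),\Bern(b))}(\gamma)=\max\{(1-e^\gamma)_+,\;a-be^\gamma\}\qquad(a\ge b>0).\label{eq:hbern}
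\end{gather}
We use Blackwell's theorem for dichotomies \cite{blackwell}: $\sF\preceq\sE$ if and only if $h_\sF(\gamma)\le h_\sE(\gamma)$ for all $\gamma\in\mathbb R$. In particular,
\begin{align}
p(\mathcal A)\ge1-\epsilon\ \text{ and }\ q(\mathcal A)\le e^{-L}\ \text{ for some event }\mathcal A\quad\Longrightarrow\quad\sB_L\preceq(p,q).\label{eq:test}
\end{align}

\section{Subadditive divergences of rank $k$}\label{sec:sub}

\subsection{A construction}
Fix an experiment $\sE=(p,q)$, integers $n,k\ge1$, and numbers $\lambda,\omega>0$. Let $K(u)=\sum_{|l|\le d}\hat K_le^{ilu}$ be an even, non-negative trigonometric polynomial with $\hat K_0=1$ and $2d<k$. For $1\le j\le k$, put $\theta_j=2\pi j/k$ and
\begin{align}
f_j(t)\triangleq\int_{\mathbb R}\bigl[(t-e^\gamma)_+-(1-e^\gamma)_+\bigr]e^{\lambda\gamma}K(\omega\gamma-\theta_j)\,d\gamma
=\sum_{|l|\le d}\hat K_l\,e^{-il\theta_j}\,\frac{t^{\alpha_l}-1}{\alpha_l(\alpha_l-1)},\label{eq:fj}
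\end{align}
where $\alpha_l=1+\lambda+il\omega$. The integral shows that $f_j$ is finite and convex on $[0,\infty)$, with $f_j(1)=0$. Next, let $J(u)=\frac1{2\pi}\int_{-\pi}^{\pi}K(u-v)K(v)\,dv$, and define
\begin{align}
A_\sF(\theta)&\triangleq\int_{\mathbb R}h_\sF(\gamma)\,e^{\lambda\gamma}J(\omega\gamma-\theta)\,d\gamma,\label{eq:A}\\
\mD(\sF)&\triangleq\min_{m\in\{0,1,\dots\}}\left\{m+n^2\log^+\max_\theta\frac{A_\sF(\theta)}{A_{\sE^m}(\theta)}\right\}.\label{eq:D}
\end{align}
Each $A_\sF$ is continuous, strictly positive and $2\pi$-periodic.

\begin{lemma}\label{lem:constr}
The map \eqref{eq:D} is a subadditive divergence, and it is admissible of rank at most $k$. Moreover, $\mD(\sF)\le n\mD(\sE)$ implies $A_\sF\le e^{1/n}A_{\sE^n}$ pointwise.
\end{lemma}
\begin{proof}
The function $v\mapsto K(u-v)K(v-\theta)$ is a trigonometric polynomial of degree less than $k$. Its mean $J(u-\theta)$ therefore equals its average over $\theta_1,\dots,\theta_k$. Hence
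\[
A_\sF(\theta)=A_{\sE^0}(\theta)+\frac1k\sum_{j=1}^kK(\theta_j-\theta)\,D_{f_j}(\sF).
\]
Substituting this in \eqref{eq:D} defines $G$ on $[0,\infty)^k$. It is non-decreasing because $K\ge0$, and the term $m=0$ shows that it is finite with $G(0)=0$. It is continuous because, on a bounded set, only finitely many $m$ can attain the minimum. Data processing is inherited from the $D_{f_j}$.

By \eqref{eq:h}, $A_{\sF\sF'}(\theta)=\E[e^{\lambda S_{\sF'}}A_\sF(\theta-\omega S_{\sF'})]$. Suppose that $A_\sF\le aA_{\sE^m}$ and $A_{\sF'}\le a'A_{\sE^{m'}}$ pointwise, with $a,a'\ge1$. Applying the identity to each factor in turn gives
\[
A_{\sF\sF'}\le aA_{\sE^m\sF'}\le aa'A_{\sE^{m+m'}},
\]
which proves subadditivity. Finally, $\mD(\sE)\le1$. If $\mD(\sF)\le n$, then the minimizing $m$ is at most $n$ and the logarithm is at most $1/n$. Thus $A_\sF\le e^{1/n}A_{\sE^m}\le e^{1/n}A_{\sE^n}$.
\end{proof}

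\begin{remark}
The resulting converse is a single-letter bound. With $H_l=\sum_yp(y)^{\alpha_l}q(y)^{1-\alpha_l}$, we have
\[
A_{\sE^m}(\theta)=\sum_{|l|\le d}\hat K_l^2\,e^{-il\theta}\,\frac{H_l^m}{\alpha_l(\alpha_l-1)}.
\]
\end{remark}

\begin{theorem}\label{thm:upper}
Let $S_\sE$ have mean $D$ and variance $V>0$. There are constants $C,n_0$, depending only on $\sE$ and $\epsilon$, such that for all $n\ge n_0$ and $k\ge1$, some admissible subadditive divergence $\mD$ of rank at most $k$ satisfies
\[
\mD(\sB_L)\le n\mD(\sE)\quad\Longrightarrow\quad L\le nD+z_\epsilon\sqrt{nV}+\tfrac12\log n+C\rho_k\sqrt n+C.
\]
\end{theorem}
\begin{proof}
Let $R$ be the length of the range of $S_\sE$, and let $k_0$ be a large constant depending on $\sE$ and $\epsilon$. For $k<k_0$, take the R\'enyi divergence of order $1+n^{-1/2}$. Its value at $\sB_L$ is at least $L-(1+\sqrt n)\log\frac1{1-\epsilon}$. By Hoeffding's lemma, its value at $\sE$ is at most $D+R^2/(8\sqrt n)$. This gives $L\le nD+O(\sqrt n)$, which suffices. From now on, $k\ge k_0$.

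\emph{Choice of parameters.} Put $\ell=\lceil2\log k\rceil$, $s=\lfloor k/(2\ell)\rfloor$, and
\[
K_0(u)=\left(\frac{\sin(su/2)}{s\sin(u/2)}\right)^{2\ell}.
\]
Its degree $d=\ell(s-1)$ satisfies $2d<k$. Its mean equals its average over the $\theta_j$, which is at least $K_0(0)/k=1/k$. Let $K$ be $K_0$ divided by its mean. For $e\pi/s\le|u|\le\pi$ we have $s|\sin(u/2)|\ge e$, and so $K(u)\le ke^{-2\ell}\le k^{-3}$. Consequently, the probability density $J/(2\pi)$ on $[-\pi,\pi]$ puts mass at most $2k^{-3}$ on $|u|>2e\pi/s$. We apply Lemma~\ref{lem:constr} with
\[
T=5R\sqrt{n\log k},\qquad\omega=\frac{2\pi}T,\qquad\lambda=\frac{\log k}T,
\]
and set $w=eT/s=O(\rho_k\sqrt n)$.

Let $Z$ have density proportional to $e^{\lambda x}J(\omega x)/T$ on $[-T/2,T/2]$. On this interval $e^{\lambda x}\le\sqrt k$, and the normalizing integral is at least one because $J$ is even. Therefore
\begin{align}
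\Pr[|Z|>w]\le2k^{-5/2}\le1/k.\label{eq:Z}
\end{align}
Split \eqref{eq:A} into periods around a point $\gamma_0$. Up to a positive factor that does not depend on $\sF$, the value $A_\sF(\omega\gamma_0)$ equals
\[
\widetilde A_\sF\triangleq\sum_{l\in\mathbb Z}k^l\,\E\,h_\sF(\gamma_0+lT+Z).
\]
We take $\gamma_0=nD+z\sqrt{nV}+w$, where $z\in[z_\epsilon,z_\epsilon+1]$ is chosen below.

\emph{The product experiment.} In $\widetilde A_{\sE^n}$, the terms with $l<0$ sum to at most $2/k$. By \eqref{eq:h}, \eqref{eq:Z} and the Berry--Esseen theorem, the term $l=0$ is at most $\bar\Phi(z)+1/k+O(n^{-1/2})$. For large $k_0$ we have $T\ge4|z_\epsilon|\sqrt{nV}$, so $\gamma_0+lT+Z\ge nD+lT/4$ when $l\ge1$. By Hoeffding's inequality, the $l$th term is then at most
\[
k^l\exp\bigl(-l^2T^2/(8nR^2)\bigr)\le k^{-2l}.
\]
Altogether, $\widetilde A_{\sE^n}\le\bar\Phi(z)+4/k+O(n^{-1/2})$.

\emph{The binary experiment.} Keeping only the term $l=0$ and using \eqref{eq:hbern} and \eqref{eq:Z}, we get $\widetilde A_{\sB_L}\ge1-\epsilon-1/k-e^{\gamma_0+w-L}$.

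If $\mD(\sB_L)\le n\mD(\sE)$, Lemma~\ref{lem:constr} now gives
\[
e^{\gamma_0+w-L}\ge\bar\Phi(z_\epsilon)-\bar\Phi(z)-C_1\bigl(k^{-1}+n^{-1/2}\bigr),
\]
where $C_1$ depends only on $\sE$. Take $z=z_\epsilon+C_2(k^{-1}+n^{-1/2})$, with $C_2=(C_1+1)/\min_{[z_\epsilon,z_\epsilon+1]}\Phi'$. For large $k_0$ and $n_0$ we have $z\le z_\epsilon+1$, and the right-hand side is at least $n^{-1/2}$. Hence $L\le nD+z\sqrt{nV}+2w+\frac12\log n$, as required.
\end{proof}

\subsection{A matching lower bound}
We state the lower bound for families of experiments that behave like powers, so that it applies to channels as well.

\begin{definition}
A family $(\sE_l)_{l\ge1}$ is \emph{$(D,V,B)$-regular} if $D,V\in[1/B,B]$ and, for all $l\ge1$, $z\in\mathbb R$ and $x\ge0$,
\begin{align}
\Bigl|\Pr\bigl[S_{\sE_l}\ge lD+z\sqrt{lV}\bigr]-\bar\Phi(z)\Bigr|\le\frac B{\sqrt l},\qquad
\Pr\bigl[S_{\sE_l}<lD-x\bigr]\le Be^{-x^2/(Bl)}.\label{eq:regular}
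\end{align}
\end{definition}

If $S_\sE$ has mean $D$ and variance $V>0$, then $(\sE^l)_{l\ge1}$ is $(D,V,B)$-regular for some $B$, by the Berry--Esseen and Hoeffding inequalities.

\begin{theorem}\label{thm:lower}
For every $B$ and $\epsilon$ there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $1\le k\le n^{1/9}$, and let $\mD$ be a subadditive divergence of rank at most $k$. If $(\sE_l)$ is $(D,V,B)$-regular and $\mD(\sE_l)\le lr$ for all $l$, then
\[
\mD(\sB_L)\le nr\qquad\text{for all }L\le nD+z_\epsilon\sqrt{nV}+c\rho_k\sqrt n.
\]
\end{theorem}

The proof uses a class of experiments on which the statistics $D_{f_j}$ are linear and fresh samples act by translation. Let $n\ge2$ and $\eta=1/n$. For $z\ge1$, put $\sU_z=(\Bern(1-\eta),\Bern(e^{-z}))$. Given a measure $\pi$ on $[1,\infty)$ of mass at most one, define $\sU(\pi)$ as follows. Under both hypotheses, a label $z$ is drawn with probability $\pi(z)$ and is observed together with a bit from $\sU_z$. With the remaining probability, a blank is observed. After unused letters are deleted, both distributions are strictly positive. Whenever $f(1)=0$,
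\begin{align}
D_f(\sU(\pi))=\sum_z\pi(z)D_f(\sU_z).\label{eq:linear}
\end{align}

\begin{lemma}\label{lem:U}
Let $v\ge\log(2n)$, and let $\sF$ satisfy $\Pr[S_\sF\ge v]\ge1-\eta/2$.
\begin{enumerate}[(i)]
\item If $\pi'\lest\pi$, then $\sU(\pi')\preceq\sU(\pi)$.
\item If $\pi\lest\mathrm{Law}(S_\sF)$, then $\sU(\pi)\preceq\sF$.
\item If $\pi'(z+v)=(1-\eta)\pi(z)$ for all $z\in\mathbb R$, then $\sU(\pi')\preceq\sU(\pi)\,\sF$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:U}.
\end{proof}

The next lemma is the core of the argument. A measure is moved past $k$ fixed functions, one step at a time, and at each position it may be rearranged in any way that these functions do not detect. The lemma says that a definite amount of mass can be carried across the origin of the moving frame.

\begin{lemma}\label{lem:drift}
There is an absolute constant $N_0$ such that the following holds for all integers $N\ge\max\{N_0,2k+1\}$. Put
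\[
\mathcal I=\{-2N,\dots,2N\},\qquad m=\bigl\lfloor\tfrac1{30}\log_2N\bigr\rfloor,\qquad\tau=N\bigl\lceil\sqrt N\bigr\rceil.
\]
Let $\phi_1,\dots,\phi_k$ be real functions on the integers $x\ge-2N$, let $\phi_0=1$, and let $\nu_0$ be a measure on $\mathcal I$. Then there are measures $\nu_i',\nu_{i+1}$ on $\mathcal I$, for $0\le i<\tau$, such that
\begin{align}
\nu_i'\lest\nu_i,\qquad\sum_{x\in\mathcal I}\bigl(\nu_{i+1}(x)-\nu_i'(x)\bigr)\phi_j(x+i)=0\quad(0\le j\le k),\label{eq:moves}
\end{align}
and
\begin{align}
\nu_\tau[0,2N]\ge\nu_0[0,2N]+\min\Bigl\{\tfrac12\nu_0[-m,-1],\;N^{1/4}\min_{x\in\mathcal I}\nu_0(x)\Bigr\}.\label{eq:gain}
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:drift}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
All asymptotic notation refers to $n\to\infty$ and is uniform in everything except $B$ and $\epsilon$.

\emph{Scales.} Let $N=\max\{2k+1,N_1\}$, where $N_1\ge N_0$ is a large constant depending on $\epsilon$. Take $\mathcal I,m,\tau$ from Lemma~\ref{lem:drift}, and set
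\[
s=\frac{10N}{\sqrt{\log N}},\qquad\Delta=\frac{\log N}s,\qquad g=\frac{\sqrt{nV}}s,\qquad l=\Bigl\lceil\frac gD+2B^2\sqrt{g\log n}\Bigr\rceil,\qquad n'=n-\tau l.
\]
Then $N=O(n^{1/9})$, $\tau\le2N^{3/2}$, $g=\Omega(\sqrt n/N)$, and $\Delta=\Theta(\rho_k)$ with $\Delta\le1$. For large $n$ we have $l\le2Bg$ and $g\ge\log(2n)$. Since $\tau^2(\log n)/g=O(N^4n^{-1/2}\log n)=o(1)$ and $\tau=o(\sqrt n)$,
\begin{align}
\tau(lD-g)=O\bigl(\tau\sqrt{g\log n}\bigr)=o(g),\qquad n'=n-o(n),\qquad\sqrt n-\sqrt{n'}\le\frac{\tau l}{\sqrt n}=o(g).\label{eq:small}
\end{align}
By \eqref{eq:regular}, $\Pr[S_{\sE_l}<g]\le Bn^{-2}$, and $\Pr[S_{\sE_{n'}}<g]$ is exponentially small in $n$. Thus Lemma~\ref{lem:U} applies with $v=g$ to both $\sE_l$ and $\sE_{n'}$.

\emph{The initial measure.} Let $z=z_\epsilon+c_1\Delta$, where $c_1\in(0,1]$ is fixed below, and let $t=n'D+z\sqrt{n'V}$. Define $\nu_0$ as the restriction to $\mathcal I$ of the law of
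\[
\min\bigl\{\lfloor(S_{\sE_{n'}}-t)/g\rfloor,\;2N\bigr\}.
\]
After centering by $n'D$ and dividing by $\sqrt{n'V}$, each cell $[t+gx,t+g(x+1))$ has length between $1/s$ and $1.1/s$. For large $N_1$, all cells with $x\in\mathcal I$ then lie within distance $3N/s=0.3\sqrt{\log N}$ of the origin. The normal density is at least $N^{-1/20}/3$ there. As $n^{-1/2}=o(N^{-1/20}/s)$, \eqref{eq:regular} gives
\[
N^{1/4}\min_{x\in\mathcal I}\nu_0(x)\ge\frac{N^{1/5}}{4s}\ge\Delta,
\]
again for large $N_1$. The cells $-m,\dots,-1$ have total standardized length at least $m/s$ and lie within distance two of $z_\epsilon$. Hence $\nu_0[-m,-1]\ge2c_2\Delta$ for some $c_2\in(0,1]$ that depends only on $\epsilon$. Moreover,
\[
\nu_0[0,2N]\ge\bar\Phi(z)-B/\sqrt{n'}\ge1-\epsilon-c_1\Delta-o(\Delta).
\]
Fix $c_1=c_2/2$. For large $n$ we have $t-2Ng\ge1$, so we may apply Lemma~\ref{lem:drift} with $\phi_j(x)=D_{f_j}(\sU_{t+gx})$. It yields measures satisfying \eqref{eq:moves} and
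\begin{align}
\nu_\tau[0,2N]\ge1-\epsilon+c_1\Delta-o(\Delta).\label{eq:final}
\end{align}
By \eqref{eq:moves}, all these measures have mass at most one.

\emph{The chain of experiments.} Let $\pi_i$ put mass $(1-\eta)^i\nu_i(x)$ at $t+g(x+i)$. Since $\pi_0$ is obtained from the law of $S_{\sE_{n'}}$ by rounding down and deleting mass, Lemma~\ref{lem:U}(ii) gives $\mD(\sU(\pi_0))\le n'r$. We pass from $\pi_i$ to $\pi_{i+1}$ in three steps.
\begin{enumerate}
\item Replace $\nu_i$ by $\nu_i'$. By Lemma~\ref{lem:U}(i), $\mD$ does not increase.
\item Replace $\nu_i'$ by $\nu_{i+1}$. By \eqref{eq:linear} and \eqref{eq:moves}, no $D_{f_j}$ changes, so $\mD$ does not change.
\item Translate by $g$ and multiply the mass by $1-\eta$. By Lemma~\ref{lem:U}(iii) and subadditivity, $\mD$ increases by at most $\mD(\sE_l)\le lr$.
\end{enumerate}
It follows that $\mD(\sU(\pi_\tau))\le(n'+\tau l)r=nr$.

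In $\sU(\pi_\tau)$, consider the event that the label is at least $t+\tau g$ and the bit is one. Under the second hypothesis its probability is at most $e^{-(t+\tau g)}$. Under the first it is $(1-\eta)^{\tau+1}\nu_\tau[0,2N]$. This is at least $1-\epsilon$ by \eqref{eq:final}, because $(\tau+1)\eta=o(\Delta)$. By \eqref{eq:test}, $\mD(\sB_L)\le nr$ for all $L\le t+\tau g$. Finally, \eqref{eq:small} and $g\le\Delta\sqrt{nV}$ give
\[
t+\tau g=nD+z\sqrt{nV}+o(g)\ge nD+z_\epsilon\sqrt{nV}+\tfrac12c_1\Delta\sqrt{nV}.\qedhere
\]
\end{proof}

\subsection{A lower bound for every rank}
For large $k$, the fluctuations of the fresh samples spoil the translations used above. A different argument splits the sample into two halves and works for every $k$, at the price of the logarithmic factor.

\begin{theorem}\label{thm:all}
Let $S_\sE$ have mean $D$ and variance $V>0$. There are constants $c,C,n_0>0$, depending only on $\sE$ and $\epsilon$, such that for all $n\ge n_0$ and $k\ge1$, every subadditive divergence of rank at most $k$ satisfies
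\[
\mD(\sB_L)\le n\mD(\sE)\qquad\text{for all }L\le nD+z_\epsilon\sqrt{nV}+c\sqrt n/k-C.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:all}.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Binary hypothesis testing}
\begin{setting}\label{set:HT}
Fix $\sE=(p,q)$ such that $S_\sE$ has mean $D$ and variance $V>0$. Let $e^{-L^*(n)}$ be the least acceptance probability under $q^n$ of a randomized test that accepts with probability $1-\epsilon$ under $p^n$. Define
\[
L_k(n)\triangleq\inf_{\mD}\;\sup\bigl\{L:\mD(\sB_L)\le n\mD(\sE)\bigr\},
\]
where the infimum is over subadditive divergences of rank at most $k$. By \eqref{eq:method}, $L_k(n)\ge L^*(n)$.
\end{setting}

\begin{theorem}\label{thm:main}
Under Setting~\ref{set:HT}, there are constants $c,C,n_0>0$, depending only on $\sE$ and $\epsilon$, such that for $n\ge n_0$,
\begin{align}
c\rho_k\sqrt n&\le L_k(n)-L^*(n)\le C\rho_k\sqrt n&&\text{if }1\le k\le n^{1/9},\label{eq:main1}\\
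c\sqrt n/k-\tfrac12\log n-C&\le L_k(n)-L^*(n)\le C\rho_k\sqrt n+C&&\text{for all }k\ge1.\label{eq:main2}
\end{align}
The same bounds hold if the infimum is restricted to divergences that are admissible of rank at most $k$.
\end{theorem}
\begin{proof}
Combine \eqref{eq:strassen} with Theorems~\ref{thm:upper} and~\ref{thm:all} to get \eqref{eq:main2}. For \eqref{eq:main1}, also apply Theorem~\ref{thm:lower} with $\sE_l=\sE^l$ and $r=\mD(\sE)$. In this range $\rho_k\sqrt n=\Omega(n^{7/18})$, which absorbs the terms of order $\log n$.
\end{proof}

Inequality \eqref{eq:main2} has the following immediate consequences.

\begin{corollary}
Under Setting~\ref{set:HT}, let $(k_n)$ be a sequence of positive integers.
\begin{enumerate}
\item $L_{k_n}(n)=L^*(n)+o(\sqrt n)$ if and only if $k_n\to\infty$.
\item If $k_n\ge\sqrt n(\log n)^{3/2}$, then $L_{k_n}(n)=L^*(n)+O(1)$.
\item If $L_{k_n}(n)=L^*(n)+O(\log n)$, then $k_n=\Omega(\sqrt n/\log n)$.
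\end{enumerate}
\end{corollary}

\begin{remark}
We have not optimized the exponent $1/9$ or the constants, and the threshold $n_0$ given by the proof of Theorem~\ref{thm:lower} is very large. For $k>n^{1/9}$, the exact logarithmic factor in \eqref{eq:main2} remains open.
\end{remark}

\subsection{Channel coding in the finite blocklength regime}
\begin{setting}\label{set:CC}
Let $W$ be a discrete memoryless channel with rows $W_x$, in which every output letter is reachable. Let $\sC$ be its capacity and $q^*$ its capacity-achieving output distribution, which is strictly positive. The dispersion $V_\epsilon$ is the minimum (if $\epsilon<1/2$) or the maximum (if $\epsilon\ge1/2$) of $\sum_xP(x)\Var_{W_x}[\log(W_x/q^*)]$ over capacity-achieving inputs $P$. Assume $V_\epsilon>0$, and put
\[
\Lambda_n\triangleq n\sC+z_\epsilon\sqrt{nV_\epsilon}.
\]
\end{setting}

The largest size $M$ of a code with blocklength $n$ and error probability $\epsilon$ satisfies $\log M=\Lambda_n+O(\log n)$ \cite{strassen,PPV,TT}. For a subadditive divergence $\mD$, define
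\[
\sC_\mD\triangleq\sup_P\inf_q\sum_{x:P(x)>0}P(x)\mD(W_x\|q)\;\le\;\sR_\mD\triangleq\inf_q\max_x\mD(W_x\|q).
\]
In each infimum, $q$ must dominate the rows that appear. For $\mD=G(D_f)$ with $G$ increasing and convex, the converse of \cite[Section~4.1]{AZGYM} reads $\mD(\sB_{\log M})\le n\sC_\mD$. For any subadditive divergence, a code with maximal error probability at most $\epsilon$ and $M\ge1/(1-\epsilon)$ satisfies $\mD(\sB_{\log M})\le n\sR_\mD$. Indeed, some decoding region has $q^n$-probability at most $1/M$, and \eqref{eq:test} applies to it. Each part of the next theorem covers both forms.

\begin{theorem}\label{thm:channel}
Under Setting~\ref{set:CC}, there are constants $c,C,n_0>0$, depending only on $W$ and $\epsilon$, such that the following hold for $n\ge n_0$.
\begin{enumerate}
\item If $1\le k\le n^{1/9}$, every subadditive divergence of rank at most $k$ satisfies $\mD(\sB_L)\le n\sC_\mD$ for all $L\le\Lambda_n+c\rho_k\sqrt n$.
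\item Suppose that the law of $\log(W_x/q^*)$ under $W_x$ is the same for all $x$. Then for every $k\ge1$ there is an admissible subadditive divergence of rank at most $k$ for which $\mD(\sB_L)\le n\sR_\mD$ implies $L\le\Lambda_n+\frac12\log n+C\rho_k\sqrt n+C$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:channel}.
\end{proof}

\begin{example}
Suppose that $W$ is permutation invariant in the sense of \cite{AZGYM}, so that every relabeling of the inputs can be undone by a relabeling of the outputs. Since $q^*$ is unique, it is invariant under these output relabelings, and the hypothesis of part~2 holds. Hence, when $V_\epsilon>0$ and $k\le n^{1/9}$, the best converse of rank $k$ exceeds the optimal $\log M$ by $\Theta(\rho_k\sqrt n)$. This includes the binary symmetric channel with crossover probability in $(0,1/2)$ and the binary erasure channel with erasure probability in $(0,1)$.
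\end{example}

\appendix

\section{Proof of Lemma~\ref{lem:U}}\label{app:U}
\begin{proof}
We compare hockey-stick functions. By \eqref{eq:hbern},
\[
h_{\sU(\pi)}(\gamma)=(1-e^\gamma)_++\sum_z\pi(z)\bigl(1-\eta-e^{\gamma-z}-(1-e^\gamma)_+\bigr)_+.
\]
The coefficient of $\pi(z)$ is non-negative and non-decreasing in $z$, which proves (i). The formula also shows that $h_{\sU(\pi)}(\gamma)\le\max\{1-e^\gamma,1-\eta\}$, and that
\begin{align}
h_{\sU(\pi)}(\gamma)\ge\sum_z\pi(z)\bigl(1-\eta-e^{\gamma-z}\bigr)_+,\quad\text{with equality if }\gamma\ge0.\label{eq:hU}
\end{align}
The hypothesis on $\sF$ gives $h_\sF(0)\ge(1-\eta/2)(1-e^{-v})\ge1-\eta$. For $\gamma<0$, we therefore have
\[
h_{\sU(\pi)\sF}(\gamma)\ge h_\sF(\gamma)\ge\max\{1-e^\gamma,1-\eta\}.
\]
So in (ii) and (iii), only $\gamma\ge0$ remains. For (ii),
\[
h_\sF(\gamma)=\E(1-e^{\gamma-S_\sF})_+\ge\sum_z\pi(z)(1-e^{\gamma-z})_+\ge h_{\sU(\pi)}(\gamma).
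\]
For (iii), \eqref{eq:h} and \eqref{eq:hU} give
\[
h_{\sU(\pi)\sF}(\gamma)\ge(1-\eta)\,h_{\sU(\pi)}(\gamma-v)\ge(1-\eta)\sum_z\pi(z)\bigl(1-\eta-e^{\gamma-v-z}\bigr)_+=h_{\sU(\pi')}(\gamma).\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:drift}}\label{app:drift}
We first show that a one-sided Toeplitz matrix with substantial mass near its diagonal is far from every matrix of low rank. Here $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix.

\begin{lemma}\label{lem:toeplitz}
Let $1\le m\le N$. Let $\mu\ge0$ be supported on $\{0,\dots,N\}$, with $\sum_t\mu(t)\le2$ and $\sum_{t<m}\mu(t)\ge1/2$. Define $M_{i,y}=\mu(i-y)$ for $0\le i<N$ and $-N\le y<N$. Then $\|M-M'\|\ge2^{-6(m+1)}$ for every matrix $M'$ of rank less than $N/2$.
\end{lemma}
\begin{proof}
The polynomial $F(\zeta)=\frac12\sum_t\mu(t)\zeta^t$ satisfies $|F|\le1$ on the closed unit disc and $F(1/2)\ge2^{-(m+1)}$. The function $\log_2|F|$ is subharmonic and non-positive there, and the Poisson kernel at the point $1/2$ is at least $1/3$. Hence
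\[
-(m+1)\le\log_2F(1/2)\le\frac13\cdot\frac1{2\pi}\int_0^{2\pi}\log_2|F(e^{\mathrm i\theta})|\,d\theta.
\]
By Markov's inequality, $|F|\ge2^{-6(m+1)}$ on at least half of the unit circle. Averaging over rotations, we find a rotated copy of the $N$th roots of unity in which at least $N/2$ points satisfy this bound. Call the set of these points $\mathcal Z$.

The sequences $(\zeta^{-y})_y$, for $\zeta\in\mathcal Z$, are orthogonal on any $N$ consecutive integers. Let $v_y=\sum_{\zeta\in\mathcal Z}c_\zeta\zeta^{-y}$ for $-N\le y<N$. Then $(Mv)_i=\sum_t\mu(t)v_{i-t}=2\sum_\zeta c_\zeta F(\zeta)\zeta^{-i}$, and so
\[
\|v\|^2=2N\sum_\zeta|c_\zeta|^2,\qquad\|Mv\|^2=4N\sum_\zeta|c_\zeta F(\zeta)|^2\ge2^{-12(m+1)}\|v\|^2.
\]
These vectors form a space of dimension at least $N/2$, which must contain a non-zero $v$ with $M'v=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
\emph{Duality.} Maximizing $\nu_\tau[0,2N]$ subject to \eqref{eq:moves} is a finite linear program. It is feasible, since all the measures may equal $\nu_0$. It is bounded, since the total mass cannot increase. Put $u_\tau(x)=\mathbf 1\{x\ge0\}$. For $0\le i<\tau$, the multipliers of the tail inequalities $\nu_i'\lest\nu_i$ combine into a non-negative non-decreasing function $u_i$ on $\mathcal I$. Those of the equalities combine into a function $U_i\in\mathrm{span}\{\phi_j(\cdot+i):0\le j\le k\}$. The Lagrangian is
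\[
\langle\nu_\tau,u_\tau\rangle+\sum_{i<\tau}\bigl(\langle\nu_i-\nu_i',u_i\rangle+\langle\nu_i'-\nu_{i+1},U_i\rangle\bigr)
=\langle\nu_0,u_0\rangle+\sum_{i<\tau}\bigl(\langle\nu_i',U_i-u_i\rangle+\langle\nu_{i+1},u_{i+1}-U_i\rangle\bigr).
\]
By strong duality, the maximum equals $\langle\nu_0,u_0\rangle$ for some such functions with
\begin{align}
u_0\ge U_0\ge u_1\ge U_1\ge\dots\ge U_{\tau-1}\ge u_\tau\qquad\text{on }\mathcal I.\label{eq:chain}
\end{align}
Suppose that \eqref{eq:gain} cannot be achieved. Then $\langle\nu_0,u_0-u_\tau\rangle$ is strictly less than both terms of the minimum in \eqref{eq:gain}. Since $u_0-u_\tau\ge0$ and $u_0$ is non-decreasing, this gives
\begin{align}
\sum_{x\in\mathcal I}\bigl(u_0(x)-u_\tau(x)\bigr)\le N^{1/4},\qquad u_0(-m)\le\tfrac12.\label{eq:excess}
\end{align}

\emph{A nearly constant stretch.} Divide the chain \eqref{eq:chain} into $\lceil\sqrt N\rceil$ blocks of $N$ steps. By \eqref{eq:excess}, there is a block, starting at some index $a$, for which $\psi=u_a-u_{a+N}$ satisfies $\sum_x\psi(x)\le N^{-1/4}$. Write $u=u_a$. Then
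\begin{align}
0\le u-U_{a+i}\le\psi\qquad(0\le i<N).\label{eq:close}
\end{align}
The function $u$ is non-decreasing and lies between $u_\tau$ and $u_0$. Restricting the sum in \eqref{eq:excess} to $[-N,-1]$ and to $[N,2N-1]$, we obtain
\begin{align}
0\le u(-N-1)\le N^{-3/4},\qquad1\le u(0)\le u(N-1)\le1+N^{-3/4}.\label{eq:tails}
\end{align}

\emph{Two matrices.} Write $\nabla u(x)=u(x)-u(x-1)$. Put $\mu(t)=\nabla u(-t)$ for $0\le t\le N$, and $\mu(t)=0$ otherwise. Then $\mu\ge0$, $\sum_t\mu(t)\le u(0)\le2$, and $\sum_{t<m}\mu(t)=u(0)-u(-m)\ge1/2$. Let $M$ be the matrix of Lemma~\ref{lem:toeplitz}, and let
\[
M'_{i,y}=\nabla U_{a+i}(y-i),\qquad0\le i<N,\quad-N\le y<N.
\]
Every row of $M'$ is a linear combination of the $k$ vectors $(\nabla\phi_j(y+a))_y$, $1\le j\le k$. Hence $M'$ has rank at most $k<N/2$.

By \eqref{eq:close}, $|M_{i,y}-M'_{i,y}|\le\xi(y-i)$, where
\[
\xi(x)=\psi(x)+\psi(x-1)+\nabla u(x)\,\mathbf 1\{x\notin[-N,0]\},\qquad-2N<x<N.
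\]
By \eqref{eq:tails}, $\sum_x\xi(x)\le2N^{-1/4}+2N^{-3/4}\le4N^{-1/4}$. This bounds every absolute row sum and column sum of $M-M'$, so $\|M-M'\|\le4N^{-1/4}$ by Schur's test. However, Lemma~\ref{lem:toeplitz} gives $\|M-M'\|\ge2^{-6(m+1)}\ge2^{-6}N^{-1/5}$. For large $N_0$, this is a contradiction.
\end{proof}

\section{Proof of Theorem~\ref{thm:all}}\label{app:all}
\begin{proof}
Let $n'=\lfloor n/2\rfloor$, and define $t$ by $2t=2n'D+z\sqrt{2n'V}$, where $z\in[z_\epsilon-1,z_\epsilon+1]$ is chosen at the end. For a constant $g\ge1$, let $\nu$ be the law of $\lfloor(S_{\sE^{n'}}-t)/g\rfloor$, restricted to $\{x:t+gx\ge1\}$.

Once $n\ge g^2$, the cells with $|x|\le\sqrt n/g$ lie within a bounded number of standard deviations of $n'D$, and the bound does not depend on $g$. By the Berry--Esseen theorem, we can therefore fix $g$, depending only on $\sE$ and $\epsilon$, so that $\nu(x)\ge n^{-1/2}$ for all these $x$ and all large $n$. Write $\nu=\kappa+\chi$, where $\chi$ has mass $n^{-1/2}$ at each integer $|x|\le\sqrt n/g$ and $\kappa\ge0$. The total mass of $\chi$ lies in $[1/g,1]$.

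The measure $\chi$ is a non-negative combination of the symmetric pairs $\delta_x+\delta_{-x}$. By Carath\'eodory's theorem for cones, there is a non-negative combination $\chi'$ of at most $k+2$ of these pairs that agrees with $\chi$ on the $k+2$ functions
\[
1,\qquad x\mapsto\kappa[-x,\infty),\qquad x\mapsto D_{f_j}(\sU_{t+gx})\quad(1\le j\le k).
\]
Put $\nu'=\kappa+\chi'$, and let $\pi,\pi'$ be the images of $\nu,\nu'$ under $x\mapsto t+gx$. By \eqref{eq:linear}, and by Lemma~\ref{lem:U}(ii) with $v=\log(2n)$,
\[
\mD(\sU(\pi'))=\mD(\sU(\pi))\le\mD(\sE^{n'})\le n'\mD(\sE).
\]
Hence $\mD(\sU(\pi')^2)\le n\mD(\sE)$.

For a measure $\sigma$ on $\mathbb Z$, let $\Gamma(\sigma)=(\sigma\times\sigma)\{x_1+x_2\ge0\}$. If $\sigma$ is symmetric, then $\Gamma(\sigma)=\frac12\sigma(\mathbb Z)^2+\frac12\sum_x\sigma(x)^2$. The cross terms with $\kappa$ are the same in $\Gamma(\nu)$ and $\Gamma(\nu')$, and $\chi'$ has at most $2k+4\le6k$ atoms. The Cauchy--Schwarz inequality gives
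\[
\Gamma(\nu')-\Gamma(\nu)=\frac12\sum_x\bigl(\chi'(x)^2-\chi(x)^2\bigr)\ge\frac1{12g^2k}-\frac1{2\sqrt n}.
\]
Also, uniformly in $z$,
\[
\Gamma(\nu)\ge\Pr[S_{\sE^{2n'}}\ge2t+2g]-2\Pr[S_{\sE^{n'}}<1+g]\ge\bar\Phi(z)-O(n^{-1/2}).
\]
Take $z=z_\epsilon+1/(12g^2k)-C_1n^{-1/2}$. On $[z_\epsilon-1,z_\epsilon+1]$, the normal density is at most one and is bounded away from zero. So for a large constant $C_1$ and large $n$, we get $(1-\eta)^2\Gamma(\nu')\ge1-\epsilon$.

In $\sU(\pi')^2$, consider the event that neither observation is blank, the labels sum to at least $2t$, and both bits are one. Its probability is $(1-\eta)^2\Gamma(\nu')$ under the first hypothesis and at most $e^{-2t}$ under the second. By \eqref{eq:test}, $\mD(\sB_L)\le n\mD(\sE)$ for all $L\le2t$. Since $2t=nD+z_\epsilon\sqrt{nV}+\sqrt{nV}/(12g^2k)+O(1)$, the theorem follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:channel}}\label{app:channel}
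\begin{proof}
For part~2, apply Theorem~\ref{thm:upper} to $\sE=(W_x,q^*)$ for any $x$. Its log-likelihood ratio has mean $\sC$ and variance $V_\epsilon$. All the experiments $(W_x,q^*)$ have the same hockey-stick function, so $\sR_\mD\le\mD(\sE)$.

For part~1, fix a capacity-achieving $P$ that attains $V_\epsilon$. Its output distribution is $q^*$, so any $q$ that dominates the rows in the support of $P$ is strictly positive. For such a $q$, put
\[
r=\sum_{x:P(x)>0}P(x)\mD(W_x\|q),\qquad\sE_l=\prod_x(W_x,q)^{\lfloor lP(x)\rfloor}.
\]
Then $\mD(\sE_l)\le lr$. It suffices to prove $\mD(\sB_L)\le nr$ in the stated range of $L$, with constants that do not depend on $q$. Define
\[
D_q=\sum_xP(x)\KL(W_x\|q)=\sC+\KL(q^*\|q),\qquad V_q=\sum_xP(x)\Var_{W_x}\Bigl[\log\frac{W_x}q\Bigr].
\]
Note that $\sC>0$ because $V_\epsilon>0$. Choose $\varrho>0$ such that, on the ball $\|q-q^*\|_1\le\varrho$, the entries of $q$ are bounded away from zero and $V_q\ge V_\epsilon/2$. On this ball, $\sqrt{V_q}$ is Lipschitz.

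\emph{Case 1: $\|q-q^*\|_1\le\varrho$.} The variable $S_{\sE_l}$ is a sum of at most $l$ independent, uniformly bounded terms. It has mean $lD_q+O(1)$ and variance $lV_q+O(1)$. By the Berry--Esseen and Hoeffding inequalities, $(\sE_l)$ is $(D_q,V_q,B)$-regular with $B$ independent of $q$. With $\delta=\|q-q^*\|_1$, Pinsker's inequality gives
\[
nD_q+z_\epsilon\sqrt{nV_q}\ge\Lambda_n+\tfrac12n\delta^2-O(\delta\sqrt n)\ge\Lambda_n-O(1).
\]
The claim follows from Theorem~\ref{thm:lower}, since $\rho_k\sqrt n=\Omega(n^{7/18})$ absorbs the $O(1)$ term.

\emph{Case 2: $\|q-q^*\|_1>\varrho$.} The experiment $\sE_n$ has $n''=n-O(1)$ coordinates. Let $x_i$ and $Y_i$ be their inputs and outputs, and let $\hat q$ be the empirical distribution of the outputs. Then
\[
S_{\sE_n}=\sum_{i=1}^{n''}\log\frac{W_{x_i}(Y_i)}{q^*(Y_i)}+n''\bigl(\KL(\hat q\|q)-\KL(\hat q\|q^*)\bigr).
\]
Let $\mathcal A$ be the event that the first sum is at least $n(\sC-\varrho^2/32)$, that $\|\hat q-q^*\|_1\le\varrho/2$, and that $\KL(\hat q\|q^*)\le\varrho^2/32$. This event does not depend on $q$. By the law of large numbers, its probability under the first hypothesis tends to one. On $\mathcal A$, Pinsker's inequality gives $\KL(\hat q\|q)\ge\varrho^2/8$, so $S_{\sE_n}\ge n(\sC+\varrho^2/32)$ for large $n$. Under the second hypothesis, $\mathcal A$ therefore has probability at most $e^{-n(\sC+\varrho^2/32)}$. By \eqref{eq:test}, $\mD(\sB_L)\le\mD(\sE_n)\le nr$ for all $L\le n(\sC+\varrho^2/32)$. For large $n$, this contains the stated range.
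\end{proof}

\end{document}
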